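# A short proof of the resampling bounds for noisy optimization over discrete codomains

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider black-box optimization of integer-valued functions under independent, identically distributed additive noise with mean zero and known variance.

Akimoto, Astete-Morales and Teytaud showed that averaging repeated evaluations and rounding the result makes any optimizer robust to such noise. A success probability $1-\delta$ becomes at least $(1-\delta)^2$. For fixed $\delta$ and variance, the runtime grows by at most a logarithmic factor if the noise is Gaussian, and at most quadratically in general.

We give a short, self-contained proof. The Gaussian estimate comes from one observation: the noise vectors that spoil the rounding form two half-spaces, which slide together to fill the whole space exactly. A single product inequality then gives all four of their theorems, with at most a quarter of their numbers of resamplings, up to integer rounding.

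## 1 Introduction

### 1.1 State of the Art

The usual protection against a noisy fitness function is resampling, in which each search point is evaluated several times. If the true values are integers, the rounded average is very likely to be exact. The optimizer then behaves as though there were no noise.

Akimoto, Astete-Morales and Teytaud [1] turned this idea into four theorems, surveyed in [8, Section 4.3]. They cover Gaussian and finite-variance noise, each with and without prior knowledge of the noise-free runtime. Their argument is the closest to ours, and the simplest earlier proof of these statements that we know. For Gaussian noise, it identifies the law of the average, writes a deviation probability in terms of the complementary error function, and quotes an inequality for that function. The estimates for successive iterations are combined by independence when the runtime is known, and by a separate union bound when it is not.

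The general plan of making every answer reliable and then following the noise-free run is older. A related argument of Gutjahr [6] is acknowledged in [1], and the plan is standard in noisy query complexity (see, for example, [2]). Doerr and Sutton [5] and Bian, Qian and Yu [3] later studied resampling with the median. Their results concern a different algorithm and need different assumptions on the noise.

We keep the general plan and shorten its execution. We work with the exact set on which rounding fails, and estimate its Gaussian measure directly from the density by a translation. Translating a Gaussian density is a classical device, familiar from elementary tail bounds and from the Cameron–Martin formula. We claim no new probabilistic inequality.

### 1.2 Framework

Throughout, $0<\delta<1$ and $\sigma>0$. For $\sigma=0$ there is no noise and nothing to prove. All events considered are assumed measurable.

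#### 1.2.1 Optimization algorithms

Let $D$ be any domain and $G$ a family of functions $g:D\to\mathbb Z$. An algorithm Opt produces search points and values by

$$x_{n+1}=\mathrm{Opt}(x_1,\dots,x_n,y_1,\dots,y_n),\qquad y_n=g(x_n).$$

It may also depend on a random seed that is independent of the noise.

#### 1.2.2 Resampling-based optimization algorithms

Let $\omega_{n,i}$ be independent copies of a random variable with mean $0$ and variance $\sigma^2$. Let $R(z)=\lfloor z+\frac12\rfloor$, and let $(k_n)_{n\ge1}$ be a fixed sequence of positive integers.

At iteration $n$, the algorithm $k$-Opt observes $g(x)+\omega_{n,i}$ for $i=1,\dots,k_n$ at its current point $x$. It averages these numbers, applies $R$, and passes the result to Opt. Since $g(x)$ is an integer, that result is

$$g(x)+e_n,\qquad\text{where}\quad e_n=R\Big(\frac1{k_n}\sum_{i=1}^{k_n}\omega_{n,i}\Big).$$

Write $p(k)$ for the probability that the average of $k$ noise samples does not round to $0$. Thus $\Pr(e_n\ne0)=p(k_n)$.

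Fix $g$, and run Opt without noise and $k$-Opt with noise from the same seed. Let $m\in\mathbb N\cup\{\infty\}$. If $e_n=0$ for all $n\le m$, then by induction the two runs have the same first $m$ points and values. The $e_n$ are independent of one another and of the seed. Hence every property $A$ of the first $m$ points and values satisfies

$$\Pr(k\text{-Opt has }A)\ \ge\ \Pr(\text{Opt has }A)\prod_{n\le m}\big(1-p(k_n)\big).\tag{1}$$

We also use Bernoulli's inequality

$$(1-\delta)^w\le 1-\delta w\qquad(0\le w\le1).\tag{2}$$

It holds because the left side is convex in $w$ and agrees with the right side at $0$ and $1$.

### 1.3 Outline of the paper

Section 2 proves the main theorem of [1], for Gaussian noise and a known runtime, and then its finite-variance counterpart. Section 3 obtains both anytime theorems. Section 4, on which none of these proofs depends, compares the two arguments and examines tightness. Section 5 concludes.

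## 2 Analysis when the runtime is known

**Definition 2.1.** An algorithm *solves $G$ with runtime $r$ and probability $s$* if, for every $g\in G$, with probability at least $s$ one of its first $r$ evaluations is made at an optimum of $g$. In the noisy case, each resampling counts as an evaluation.

In this section $k_n=k$ is constant. Given the noise-free runtime $r=r(\delta)\ge1$, put

$$q=1-(1-\delta)^{1/r}.$$

Then $(1-q)^r=1-\delta$, and $q\ge\delta/r$ by (2).

### 2.1 Resampling under Gaussian noise

**Theorem 2.2** (cf. [1, Theorem 2.2]). *Suppose that, without noise, Opt solves $G$ with runtime $r$ and probability $1-\delta$. Let the noise be $\mathcal N(0,\sigma^2)$. For every integer*

$$k\ge 8\sigma^2\ln(1/q),$$

*$k$-Opt solves the noisy problem with runtime $(r-1)k+1$ and probability $(1-\delta)^2$.*

*This applies in particular to the value $k_{\rm gauss}=\lceil32\sigma^2\ln(2/q)\rceil$ of [1], for which the runtime is at most*

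$$r+64\sigma^2r\ln(r/\delta)=O\big(r\max\{1,\sigma^2\ln(r/\delta)\}\big).$$

*Proof.* Cut $\mathbb R^k$ along the hyperplane $\sum_i u_i=0$ and move the two halves apart:

$$T(u)=\begin{cases}u+(\frac12,\dots,\frac12)&\text{if }\sum_i u_i\ge0,\\[2pt] u-(\frac12,\dots,\frac12)&\text{if }\sum_i u_i<0.\end{cases}$$

The map $T$ is injective and preserves volume. Its image consists of the vectors whose average lies outside $[-\frac12,\frac12)$, which are exactly those whose average does not round to $0$. Moreover,

$$\|T(u)\|^2=\|u\|^2+\Big|\sum_i u_i\Big|+\frac k4.\tag{3}$$

The joint density $\varphi(u)$ of $k$ noise samples is proportional to $e^{-\|u\|^2/(2\sigma^2)}$. Therefore

$$p(k)=\int_{\mathbb R^k}\varphi(T(u))\,du\ \le\ e^{-k/(8\sigma^2)}\int_{\mathbb R^k}\varphi(u)\,du=e^{-k/(8\sigma^2)}.\tag{4}$$

For the stated $k$, this gives $p(k)\le q$. By (1), one of the first $r$ points of $k$-Opt is optimal with probability at least $(1-\delta)(1-q)^r=(1-\delta)^2$. Each of these points is evaluated within the first $(r-1)k+1$ evaluations.

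Finally, $q\ge\delta/r$ gives $k_{\rm gauss}\le1+64\sigma^2\ln(r/\delta)$ when $r\ge2$. When $r=1$, the runtime is $1$. ∎

### 2.2 Resampling under heavy tail noise

As in [1], "heavy tail" means that nothing is assumed about the noise law beyond its mean and variance.

**Theorem 2.3** (cf. [1, Theorem 2.3]). *Let Opt be as in Theorem 2.2, and let the noise have mean $0$ and variance $\sigma^2$. For every integer $k\ge4\sigma^2/q$, $k$-Opt solves the noisy problem with runtime $(r-1)k+1$ and probability $(1-\delta)^2$.*

*This applies in particular to $k_{\rm heavy}=\lceil16\sigma^2/q\rceil$, for which the runtime is at most*

$$r+16\sigma^2r^2/\delta=O\big(r\max\{1,\sigma^2r/\delta\}\big).$$

*Proof.* The average of $k$ noise samples has variance $\sigma^2/k$, so Chebyshev's inequality gives

$$p(k)\le 4\sigma^2/k.\tag{5}$$

Thus $p(k)\le q$, and (1) applies as before. The runtime bound follows from $q\ge\delta/r$. ∎

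In the version of [1] available to us, the statement defining $k_{\rm heavy}$ has the exponent $r$, whereas its proof uses $1/r$. We follow the proof. Section 4.3 shows that the statement would be false with the exponent $r$.

## 3 Extension: unknown runtime and arbitrary criteria

### 3.1 General criteria

A *criterion* $Q$ is a property of the sequence $(x_n,y_n)_{n\le M}$, where $M\in\mathbb N\cup\{\infty\}$. Examples are reaching an optimum by a given iteration, and remaining at an optimum from some iteration on.

For $k$-Opt, the criterion is applied to the search points and rounded averages, with one pair per iteration. The first $n$ iterations cost $K_n=k_1+\dots+k_n$ evaluations.

### 3.2 Gaussian and heavy tail cases

**Theorem 3.1** (cf. [1, Theorems 3.1 and 3.3]). *Let $w_n>0$ with $\sum_{n\ge1}w_n\le1$. Assume one of the following:*

*(a) the noise is $\mathcal N(0,\sigma^2)$, and $k_n\ge8\sigma^2\ln\frac1{\delta w_n}$ for all $n$;*

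*(b) the noise has mean $0$ and variance $\sigma^2$, and $k_n\ge\frac{4\sigma^2}{\delta w_n}$ for all $n$.*

*If Opt satisfies a criterion $Q$ on $g\in G$ with probability at least $1-\delta$, then $k$-Opt satisfies $Q$ on the noisy version of $g$ with probability at least $(1-\delta)^2$.*

*Proof.* By (4) or (5), followed by (2),

$$1-p(k_n)\ge1-\delta w_n\ge(1-\delta)^{w_n}.$$

The product in (1) is therefore at least $1-\delta$. ∎

To recover the schedules of [1], fix $\beta>1$ and take

$$w_n=\frac1{C_\beta\,(n+1)\ln^\beta(n+1)},\qquad C_\beta=\sum_{j\ge2}\frac1{j\ln^\beta j},$$

where $C_\beta$ is finite by the integral test. Their Gaussian and heavy tail schedules are, respectively,

$$k_n=\Big\lceil32\sigma^2\ln\frac2{\delta w_n}\Big\rceil\qquad\text{and}\qquad k_n=\Big\lceil\frac{16\sigma^2}{\delta w_n}\Big\rceil .$$

The first satisfies (a) and the second satisfies (b). Both are nondecreasing, so $K_n\le nk_n$. For fixed $\sigma,\delta,\beta$, this gives $K_n=O(n\ln n)$ and $K_n=O(n^2\ln^\beta n)$, respectively.

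**Remark 3.2.** The theorem also holds when $Q$ is applied to the true values at the points visited by $k$-Opt. On the event used to prove (1), these equal the rounded averages.

## 4 Discussion

### 4.1 Comparison with the original proof

The Gaussian estimate of [1] has four ingredients:

- the fact that an average of independent Gaussians is Gaussian;
- an auxiliary deviation threshold $1/4$;
- a formula for the tail in terms of $\operatorname{erfc}$;
- the quoted bound $\operatorname{erfc}(x)\le e^{-x^2}$.

The translation $T$ and the identity (3) replace all four. No concentration theorem or moment generating function takes their place, and the only integral whose value we need is $\int\varphi=1$.

The anytime case also needs no separate union bound. Inequality (2), which is already needed to bound the cost in Section 2, reduces it to the same product (1).

The coupling with the noise-free run and the use of Chebyshev's and Bernoulli's inequalities are already in [1]. In particular, our proof of Theorem 2.3 is essentially theirs, with the threshold $1/2$ in place of $1/4$.

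### 4.2 Tightness in the Gaussian case

The constant $8$ in Theorem 2.2 cannot be lowered in a statement about all optimizers. To see this, let $r\ge2$, $D=\{0,\dots,r\}$ and $g(x)=x$, to be maximized. Let Opt start at $1$. It moves from $x$ to $x+1$ if $0<x<r$ and the reported value is $x$. Otherwise it moves to $0$.

Without noise, Opt reaches the optimum at iteration $r$. With noise, $k$-Opt reaches it if and only if $e_1=\dots=e_{r-1}=0$. This event has probability $(1-p(k))^{r-1}\le e^{-(r-1)p(k)}$. Success with probability $(1-\delta)^2$ therefore requires

$$p(k)\le\frac{c_\delta}{r-1},\qquad c_\delta=2\ln\frac1{1-\delta}.\tag{6}$$

Let $S$ be the sum of $k$ Gaussian noise samples, so that $\mathbb E|S|\le\sigma\sqrt k$. Keeping the middle term of (3) and applying Jensen's inequality gives

$$p(k)=e^{-k/(8\sigma^2)}\,\mathbb E\,e^{-|S|/(2\sigma^2)}\ \ge\ \exp\Big(-\frac k{8\sigma^2}-\frac{\sqrt k}{2\sigma}\Big).$$

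For fixed $\sigma$ and $\delta$, condition (6) thus forces $k\ge(8-o(1))\sigma^2\ln r$ as $r\to\infty$. By Theorem 2.2, $k=\lceil8\sigma^2\ln(r/\delta)\rceil$ suffices.

### 4.3 Tightness in the heavy tail case

Keep the same optimizer. We use a standard type of example for which Chebyshev's inequality is nearly sharp (compare [4, Proposition 6.2]). Given $k$, let the noise take each of the values $\pm k$ with probability $1/(2k^2)$, and the value $0$ otherwise. It has mean $0$ and variance $1$.

Rounding fails whenever exactly one sample is nonzero, so

$$p(k)\ge\frac1k\Big(1-\frac1{k^2}\Big)^{k-1}\ge\frac1k\Big(1-\frac{k-1}{k^2}\Big)\ge\frac3{4k}.$$

By (6), any $k$ that works for all centered noise laws of variance $1$ satisfies $k\ge3(r-1)/(4c_\delta)$. For fixed $\delta$, reaching the optimum then takes $\Omega(r^2)$ evaluations. This also rules out the exponent $r$ mentioned after Theorem 2.3, which would give $k\le\lceil16/\delta\rceil$ for every $r$.

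Both lower bounds concern $k$-Opt with constant $k$ and a worst-case Opt. They do not apply to other noise-handling methods, such as those based on the median of means [7].

## 5 Conclusion

The four resampling theorems of [1] follow from the product inequality (1) and a bound on the probability of one rounding error. For Gaussian noise, that bound comes from translating two half-spaces. For noise of finite variance, it is Chebyshev's inequality. The proof keeps the algorithm, hypotheses and success probabilities of [1], covers their resampling schedules, and permits smaller ones.
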